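# RECOVERING CURVED BOUNDARIES FROM ARBITRARY STATIONARY NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A piecewise constant function is observed at $n$ random points of a growing $d$-dimensional window, through an additive stationary random field. Suppose that its boundaries have smoothness $\gamma\ge2$ and nonvanishing curvature. We show that a single estimator recovers them at the rate $n^{-\gamma/(\gamma+d-1)}$, the minimax rate for independent Gaussian errors, for every second order stationary field. No mixing, decay of correlations, ergodicity or higher moment is required, and the number of regions may be unknown. More generally, curvature is measured by an exponent $s$, and in the plane we obtain a dichotomy. If $s(\gamma-1)\ge1$, no stationary noise affects the rate. If $s(\gamma-1)<1$, a mixing noise can make every estimator arbitrarily slow.

**Mathematics Subject Classification.** 42B20, 60G60, 62G05, 62G20, 62M40.

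*Keywords and phrases:* Recovery of sets, stationary random fields, minimax rates, $M$-estimation, curvature, oscillatory integrals.

## 1. INTRODUCTION

The rate at which a jump of fixed size can be located in a time series is insensitive to the dependence of the errors. Lavielle [8] and Lavielle and Moulines [9] proved this for a large family of processes, long memory included. Chambaz [5] carried the phenomenon over to random fields observed at random points. His partitions are built from simple sets such as rectangles, and his noise satisfies a maximal inequality. He pointed out that the optimal rates of Mammen and Tsybakov [11] for sets with smooth boundaries rest, by contrast, on independence.

This leaves a question open: does dependence change the rate at which a smooth boundary can be recovered?

#### *Examples*

The model to keep in mind is
$$Y_i=\vartheta^*(X_i)+Z(\lambda X_i)+\varepsilon_i\qquad(i=1,\dots,n).\tag{1}$$
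The $X_i$ are uniform on $\mathcal X=[0,1]^d$ with $d\geq 2$, the function $\vartheta^*$ is piecewise constant, $Z$ is a stationary field on $\mathbb R^d$, and the $\varepsilon_i$ are uncorrelated measurement errors. The number $\lambda$ is the side of the observed window in the units of $Z$, so that $\lambda=n^{1/d}$ gives one observation per unit volume. The field may have arbitrarily long memory. It may be periodic, or have sharp edges of its own, like a randomly coloured tessellation.

#### *Aim of this paper and results*

We show that the answer is decided by the geometry of the boundary. Say that a boundary has curvature exponent $s$ if the part of it whose normal lies within $\delta$ of any given direction has area $O(\delta^s)$. Nonvanishing Gaussian curvature gives $s=d-1$. Let $\gamma$ be the Hölder smoothness of the boundary, and let
$$r_n=n^{-\gamma/(\gamma+d-1)}$$
be the minimax rate for independent Gaussian errors [7, 11].

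- If $s(\gamma-1)\ge d-1$, one minimum contrast estimator attains $r_n$, without logarithmic loss, for every second order stationary noise (Theorem 5.3). When $3<\gamma\le d$ we ask slightly more of $s$. Nonvanishing curvature is covered for all $d$ and all $\gamma\ge2$.
- The same holds when the number of regions is unknown, and this number is estimated consistently (Theorem 6.1). Nothing has to be calibrated to the noise.
- If $s\le1$ and $s(\gamma-1)<1$, no estimator has any rate valid for all mixing noises, even if the law of the noise is known (Theorem 7.1). In the plane, the first condition is therefore necessary and sufficient.
- Least squares can be arbitrarily slow even for a paraboloid (Proposition 7.3), so a different contrast is needed.

For $d\ge3$, a gap remains between the positive and negative results. The changes affect the mean only. The estimator uses $\gamma$ and the radius of the class, and we make no claim about its computational cost.

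#### *Involved techniques*

Under our assumptions partial sums of the noise need not be small, so no maximal inequality is available. We use the spectrum instead. A local test for a jump along a strip of length $\ell$ and thickness $w$ responds only to frequencies of modulus about $1/w$ and of direction close to the normal of the strip. Along a curved boundary, different strips respond to different frequencies. Since the spectral measure is finite, the field can spoil only a bounded number of these tests, over all locations and all scales together. Our contrast counts failed tests. A connectedness argument shows that a boundary far from the true one must fail many.

#### *Comparison with previous works*

For independent errors, the rate $r_n$ goes back to [7, 11]. Bayesian and neural estimators attain it up to logarithms [10, 6]. Under dependence, after [5], Bonnerjee, Karmakar and Michailidis [2] locate rectangles on a lattice, assuming a maximal inequality in $L^p$ with $p>2$. Wang and Zheng [13] recover irregular lattice regions from sub-Gaussian errors, with relative error $n^{-1/d}\log n$, and give an extension to dependent data. We know of no earlier result giving $r_n$ for an arbitrary spectral measure, or a geometric threshold for it. Long memory is known to alter the rate in related problems, such as the location of a kink [14].

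Several tools are borrowed. Strips around discretized polynomials appear in [7] and [1], and differences of local means are classical in edge detection. The frequency localization of thin strips is the second dyadic decomposition of harmonic analysis ([12], Chap. IX), which also underlies curvelets [4]. Lemma 4.2 uses standard arguments on oscillatory integrals.

#### *Asymptotics and notation*

Limits are taken as $n,\lambda\to\infty$, with no relation between the two, while the covariance of $Z$ is fixed. We set $m=d-1$ and write $z=(x,y)$ with $x\in\mathbb R^m$. Lebesgue measure is denoted $|\cdot|$, the supremum norm on $Q$ is $\|\cdot\|_Q$, and $\hat k(\omega)=\int k(z)e^{\mathrm i\omega\cdot z}dz$. The letter $C$ stands for positive constants depending only on $d,\gamma,s$ and the radius $L$ below.

Section 2 describes the partitions, and Section 3 the observations and the contrast. Fluctuations are controlled in Section 4. Sections 5 and 6 treat a known and an unknown number of regions. Section 7 contains the negative results. Three proofs are postponed to the Appendix.

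## 2. THE PARTITIONS AND THEIR CURVATURE

Fix $\gamma>1$, $L\ge1$ and $s\in(0,m]$, and set $p=\lceil\gamma\rceil-1$. A function has *Hölder norm at most $L$* if its derivatives of order at most $p$ are bounded by $L$, and those of order $p$ are $(\gamma-p)$-Hölder with constant $L$.

**Definition 2.1.** $\mathcal H(\gamma,L)$ is the set of functions $g:[0,1]^m\to[1/4,3/4]$ of Hölder norm at most $L$. Its subset $\mathcal H(\gamma,L,s)$ is defined by
$$\big|\{x:|\nabla g(x)-a|\le\delta\}\big|\le L\delta^s\qquad(a\in\mathbb R^m,\ \delta>0).\tag{2}$$
A *fragment* with boundary $g$ is a function $\theta_0+\theta_1\mathbb 1\{y\le g(x)\}$ on $\mathcal X$, where $|\theta_0|\le L$ and $1/L\le|\theta_1|\le L$.

The class $\mathcal H(\gamma,L,s)$ grows when $s$ decreases.

**Definition 2.2.** Let $F:\mathcal X\to\mathbb R$ have Hölder norm at most $L$, with $|F|+|\nabla F|\ge1/L$ everywhere and $F\ge1/L$ on $\partial\mathcal X$. Let $\Gamma=\{F=0\}$, and let $\tau_1,\dots,\tau_K$ be the connected components of $\mathcal X\setminus\Gamma$. Consider the functions bounded by $L$ which are constant on each $\tau_k$ and jump by at least $1/L$ across $\Gamma$. As $F$ varies, they form the class $\mathcal T(\gamma,L)$.

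The subclass $\mathcal T(\gamma,L,s)$ is defined by requiring that $\{z\in\Gamma:|\nabla F(z)/|\nabla F(z)|-e|\le\delta\}$ have area at most $L\delta^s$, for every unit vector $e$ and every $\delta>0$.

Our first assumption links curvature and smoothness.

**A1:** $s(\gamma-1)\ge d-1$. If $3<\gamma\le d$, then also $2s\gamma\ge3(d-1)$.

**Remark 2.3** (on Assumption **A1**). The assumption forces $\gamma\ge2$, and its second part is void for $d\le3$. A $C^2$ boundary with nonvanishing Gaussian curvature has $s=d-1$, and then **A1** holds for all $\gamma\ge2$. A $C^3$ plane curve whose curvature has only simple zeros has $s=1/2$, and then **A1** holds for all $\gamma\ge3$. Regions thus need not be convex.

## 3. MODEL, OBSERVATIONS, CONTRAST

### 3.1. Observations

We observe $(X_i,Y_i)$ for $i=1,\dots,n$, where $Y_i=\vartheta^*(X_i)+\xi_i$. Write $X_1^n=(X_1,\dots,X_n)$.

**A2:** The $X_i$ are independent and uniform on $\mathcal X$.

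**A3:** There are $\sigma<\infty$ and a measure $\mu$ on $\mathbb R^d$ of mass at most $\sigma^2$, depending on neither $n$ nor $\lambda$, such that almost surely
$$E(\xi_i^2\mid X_1^n)\le\sigma^2,\qquad E(\xi_i\xi_{i'}\mid X_1^n)=\int e^{\mathrm i\lambda\omega\cdot(X_i-X_{i'})}\mu(d\omega)\quad(i\ne i').$$

**Remark 3.1** (on Assumption **A3**). Consider (1) with $X_1^n$, $Z$ and $(\varepsilon_i)$ independent, and with centered uncorrelated $\varepsilon_i$ of bounded variance. By Bochner's theorem, **A3** holds for every second order stationary $Z$ with continuous covariance. The measure $\mu$ is arbitrary. Neither $\mu$, $\sigma$ nor $\lambda$ is known to the statistician.

### 3.2. The contrast

Until the end of Section 5, $\vartheta^*$ is a fragment with boundary $g^*\in\mathcal H(\gamma,L,s)$. Set
$$\ell_j=2^{-j},\qquad w_j=\ell_j^\gamma,\qquad v_j=\ell_j^mw_j.$$
A *cube of level $j$* is a closed dyadic cube $Q=x_Q+[0,\ell_j]^m$ in $[0,1]^m$. A polynomial $P$ is *adapted* to $Q$ if $u\mapsto P(x_Q+\ell_ju)/w_j$ has degree at most $p$ and integer coefficients.

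Fix $b\ge1$ such that, on each cube $Q$ of level $j$, every $g\in\mathcal H(\gamma,L)$ is within $bw_j$ of its Taylor polynomial of degree $p$ at any point of $Q$, and also of some adapted polynomial. This is possible by Taylor's formula and rounding. Fix $j_0$ with $2bw_{j_0}\le1/8$.

A *probe* of level $j\ge j_0$ is a pair $\pi=(Q,P)$, where $Q$ has level $j$ and $P$ is adapted to $Q$, with values in $[1/8,7/8]$ on $Q$. Each level has finitely many probes. The probe *fits* $g$ if $\|P-g\|_Q\le bw_j$. Every $g\in\mathcal H(\gamma,L)$ is fitted by some probe on each cube of level at least $j_0$.

Choose a smooth $\varphi\ge0$ of integral one, with compact support in $(0,1)^m$. Choose a smooth $\psi$ supported in $[-2b,2b]$, equal to $1$ on $[-b,b]$, and such that $\int t^i\psi(t)dt=0$ for $0\le i<d$. Define
$$k_\pi(x,y)=\frac1{v_j}\,\varphi\Big(\frac{x-x_Q}{\ell_j}\Big)\,\psi'\Big(\frac{y-P(x)}{w_j}\Big),\qquad T_\pi=\frac1n\sum_{i=1}^nY_i\,k_\pi(X_i).$$
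The kernel $k_\pi$ is supported in $\mathcal X$, with $\int k_\pi=0$ and $\int k_\pi^2=C/v_j$. Call $\pi$ *silent* if $|T_\pi|<1/(2L)$.

Let $j_n$ be the largest $j$ with $nv_j\ge1$. Then $w_{j_n}\le Cr_n$ and $\ell_{j_n}^{-m}\le nr_n$. The contrast is
$$J_n(g)=\sum_{j=j_0}^{j_n}\kappa_j\,\#\{\text{silent probes of level }j\text{ which fit }g\},\qquad\kappa_j=\min(1,v_j/r_n).$$

For the analysis, call $\pi$ *corrupted* if $|T_\pi-\int k_\pi\vartheta^*|\ge1/(4L)$.

**Lemma 3.2.** *There is a constant $b'>b$ such that, for every uncorrupted probe $(Q,P)$ of level $j$:*

*(i) if it fits $g^*$, it is not silent;*

*(ii) if $\|P-g^*\|_Q>b'w_j$, it is silent.*

*Proof.* Integration in $y$ gives
$$\int k_\pi\vartheta^*=\theta_1\int\varphi(u)\,\psi\Big(\frac{(g^*-P)(x_Q+\ell_ju)}{w_j}\Big)du.$$
In case (i) this equals $\theta_1$, so $|T_\pi|>3/(4L)$.

In case (ii), let $(Q,P_0)$ fit $g^*$. The integrand vanishes unless $|P-P_0|\le3bw_j$, whereas $\|P-P_0\|_Q>(b'-b)w_j$. By the multivariate Remez inequality [3], a polynomial of degree at most $p$ is smaller in modulus than $\epsilon$ times its supremum on at most a fraction $C\epsilon^{1/p}$ of a cube. Hence $|\int k_\pi\vartheta^*|\le C(3b/(b'-b))^{1/p}$, which is at most $1/(4L)$ for large $b'$. □

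## 4. CONTROLLING RANDOM FLUCTUATIONS VIA A BESSEL INEQUALITY

The noise enters the positive results only through the next lemma.

**Lemma 4.1.** *Assume **A2**, **A3** and $|\vartheta^*|\le2L$. For every bounded $k$ supported in $\mathcal X$,*
$$E\Big(\frac1n\sum_{i=1}^nY_ik(X_i)-\int k\vartheta^*\Big)^2\le\frac{C(1+\sigma^2)}n\int k^2+2\int|\hat k(\lambda\omega)|^2\mu(d\omega).$$
*If $k$ is fixed and $\int k=0$, the right-hand side tends to $0$ as $n,\lambda\to\infty$.*

*Proof.* The average of the $k(X_i)\vartheta^*(X_i)$ has mean $\int k\vartheta^*$ and variance at most $4L^2n^{-1}\int k^2$. Expand the second moment of the average of the $k(X_i)\xi_i$. The diagonal terms give at most $\sigma^2n^{-1}\int k^2$, and the others give $(1-1/n)\int|\hat k(\lambda\omega)|^2\mu(d\omega)$. The last claim follows by dominated convergence, because $\hat k$ vanishes at $0$ and at infinity. □

We need a bound for oscillatory integrals, proved in Section 8.1.

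**Lemma 4.2.** *Let $f$ be a real polynomial of degree at most $p$ on $\mathbb R^m$, and let $I=\int\varphi e^{\mathrm if}$. The inequality*
$$|I|^2\le C_\nu\int_{[0,1]^m}\big(1+|\nabla f(u)|/\Lambda\big)^{-\nu}du$$
*holds in each of the following cases:*

*(a) $\Lambda=1$ and $0<\nu<1$;*

*(b) $\nu>0$, $\Lambda\ge1$, and $|\partial^\alpha f|\le\Lambda^{|\alpha|}$ on $[0,1]^m$ for all $|\alpha|\ge3$.*

Set $D=b+b'$. Let $\mathcal N_j$ be the set of probes of level $j$ with $\|P-g^*\|_Q\le(2^\gamma D+b)w_j$. This set is deterministic. By equivalence of norms on polynomials and Taylor's formula, it contains at most $C$ probes on each cube, and they satisfy
$$\|\partial^\alpha(P-g^*)\|_Q\le C\ell_j^{\gamma-|\alpha|}\qquad(|\alpha|\le p).\tag{3}$$

The following proposition is the only place where curvature is used.

**Proposition 4.3.** *Under **A1**, for every $\omega\in\mathbb R^d$,*
$$\sum_{j\ge j_0}\ \sum_{\pi\in\mathcal N_j}|\hat k_\pi(\omega)|^2\le C.$$

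*Proof.* Write $\omega=(\eta,\zeta)$ with $\eta\in\mathbb R^m$. For $\pi=(Q,P)\in\mathcal N_j$, a change of variables gives
$$|\hat k_\pi(\omega)|=|\widehat{\psi'}(w_j\zeta)|\,|I_\pi|,\qquad I_\pi=\int\varphi e^{\mathrm if},\qquad f(u)=\ell_j\,\eta\cdot u+\zeta P(x_Q+\ell_ju).$$
This vanishes if $\zeta=0$. Otherwise set $a=-\eta/\zeta$ and $t=w_j|\zeta|$. With $x=x_Q+\ell_ju$, we have
$$|\nabla f(u)|=t\,\ell_j^{1-\gamma}\,|\nabla P(x)-a|.$$
We choose $\Lambda$, $\nu$ and a number $\delta$ as follows.

- If $\gamma\le3$, then $f$ has degree at most two. Case (b) applies with $\Lambda=1$ and $\nu=d$. Set $\delta=\ell_j^{\gamma-1}$.
- If $\gamma>\max(3,d)$, we may decrease $s$ to $m/(\gamma-1)<1$. Case (a) applies with some $\nu\in(s,1)$. Set $\delta=\ell_j^{\gamma-1}$.
- If $3<\gamma\le d$, then (3) gives $|\partial^\alpha f|\le Ct\ell_j^{3-\gamma}$ for $|\alpha|\ge3$. Case (b) applies with $\Lambda=C(1+t)\ell_j^{1-\gamma/3}$ and $\nu=d$. Set $\delta=\ell_j^{2\gamma/3}$.

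In all three cases $s<\nu\le d$ and $\delta\ge\ell_j^{\gamma-1}$, and **A1** gives $\delta^s\le\ell_j^m$. Using (3) with $|\alpha|=1$, we also get
$$1+|\nabla g^*(x)-a|/\delta\le C(1+1/t)\big(1+|\nabla f(u)|/\Lambda\big).$$
Apply Lemma 4.2, sum over the cubes, and use (2):
$$\begin{aligned}\sum_{\pi\in\mathcal N_j}|I_\pi|^2&\le C(1+1/t)^d\,\ell_j^{-m}\int_{[0,1]^m}\big(1+|\nabla g^*(x)-a|/\delta\big)^{-\nu}dx\\&\le C(1+1/t)^d\,\ell_j^{-m}\sum_{i\ge0}2^{-i\nu}(2^i\delta)^s\ \le\ C(1+1/t)^d.\end{aligned}$$
The smoothness and vanishing moments of $\psi$ yield $|\widehat{\psi'}(\pm t)|\le C\min(t^{d+1},t^{-1})$. Level $j$ thus contributes at most $C\min(t,1/t)$. As $j$ varies, $t$ runs through a geometric progression of ratio $2^{-\gamma}$, so the sum is bounded. □

Define the total corruption
$$\Xi_n=\sum_{j=j_0}^{j_n}\kappa_j\,\#\{\text{corrupted probes in }\mathcal N_j\}.$$

**Corollary 4.4.** *Under **A1** to **A3**, $E\,\Xi_n\le C(1+\sigma^2)$ for all $n$ and $\lambda$.*

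*Proof.* Use Chebyshev's inequality and Lemma 4.1. Bound $\kappa_j$ by $v_j/r_n$ in the first term and by $1$ in the second:
$$E\,\Xi_n\le C(1+\sigma^2)\sum_{j\le j_n}\frac{v_j}{r_n}\,\frac{\ell_j^{-m}}{nv_j}+C\int\sum_j\sum_{\pi\in\mathcal N_j}|\hat k_\pi(\lambda\omega)|^2\,\mu(d\omega).$$
The first sum is at most $2\ell_{j_n}^{-m}/(nr_n)\le2$. The integral is at most $C\sigma^2$ by Proposition 4.3. □

## 5. THE CASE OF TWO REGIONS

### 5.1. Definition of the estimator

Let $\hat g_n$ minimize $J_n$ over $\mathcal H(\gamma,L)$. The contrast depends on $g$ only through the probes of level at most $j_n$ which fit it. We may therefore minimize over a fixed finite set, and $\hat g_n$ is measurable. It depends on the model only through $d$, $\gamma$ and $L$. By Lemma 3.2(i),
$$J_n(\hat g_n)\le J_n(g^*)\le\Xi_n.\tag{4}$$

Set $h=\hat g_n-g^*$. Then $\|h\|_1$ is the volume of the misclassified set. Call a cube $Q$ of level $j\in[j_0,j_n]$ *wrong* if $\|h\|_Q>Dw_j$. On a wrong cube, a probe which fits $\hat g_n$ satisfies $\|P-g^*\|_Q>b'w_j$. By Lemma 3.2(ii), such a probe is silent or corrupted.

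### 5.2. Consistency

Smoothness forces errors to spread to neighbouring cubes.

**Lemma 5.1.** *There is an integer $q\ge1$, depending only on $d,\gamma,L$, with the following property. If $Q$ is a wrong cube of level $j$, then every cube $Q'$ of level $j'\in[j+q,j_n]$ which meets $Q$ is wrong.*

*Proof.* Suppose that $Q'$ is not wrong. Let $T$ be the Taylor polynomial of $h$ at a point of $Q\cap Q'$. Then $\|T\|_{Q'}\le(D+2b)w_{j'}$, and $\|T\|_Q\le C2^{(j'-j)p}\|T\|_{Q'}$. Hence
$$\|h\|_Q\le\big(2b+C(D+2b)2^{-q(\gamma-p)}\big)w_j.$$
Since $D>2b$ and $\gamma>p$, this is at most $Dw_j$ for large $q$, a contradiction. □

**Proposition 5.2.** *Assume **A1** to **A3**, and fix integers $M\geq 1$ and $j_1\ge j_0$. The probability that $\Xi_n\le M$ and some cube of level at most $j_1$ is wrong tends to $0$, uniformly in $\vartheta^*$. In particular, $\|h\|_\infty\to0$ in probability.*

*Proof.* Choose $j_2\ge j_1+q$ with $2^{(j_2-j_1)m}>M$. For large $n$ we have $j_2\le j_n$ and $\kappa_{j_2}=1$. By Lemma 4.1, with probability tending to one, none of the finitely many probes of level $j_2$ is corrupted.

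On this event, suppose that a cube of level at most $j_1$ is wrong. By Lemma 5.1 it contains more than $M$ wrong cubes of level $j_2$. Each carries a silent probe which fits $\hat g_n$. So $\Xi_n>M$ by (4). The last claim follows from Corollary 4.4. □

### 5.3. Rate of convergence

**Theorem 5.3.** *Under **A1** to **A3**, for every $t\ge2$,*
$$\limsup_{n,\lambda\to\infty}\ \sup_{\vartheta^*}\ P\big(\|\hat g_n-g^*\|_1>t\,r_n\big)\le\frac{C(1+\sigma^2)}{\log t}.$$
*The supremum is over all fragments with boundary in $\mathcal H(\gamma,L,s)$. The constant $C$ does not depend on $\mu$.*

*Proof.* Fix an integer $M\ge1$, and $j_1\ge j_0$ with $2M\ell_{j_1}^m<1$. We work on the event that $\Xi_n\le M$ and no cube of level at most $j_1$ is wrong. By Corollary 4.4 and Proposition 5.2, its complement has probability at most $C(1+\sigma^2)/M+o(1)$.

Let $\mathcal W$ be the set of wrong cubes which are maximal for inclusion, and let $j(Q)$ denote the level of $Q$. The parent of $Q\in\mathcal W$ is not wrong, so $\|h\|_Q\le2^\gamma Dw_{j(Q)}$. Outside these cubes, $|h|\le Dw_{j_n}$. Therefore
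$$\|h\|_1\le Cr_n+C\sum_{Q\in\mathcal W}v_{j(Q)}.\tag{5}$$
On each $Q\in\mathcal W$, pick a probe which fits $\hat g_n$. It belongs to $\mathcal N_{j(Q)}$, and it is silent or corrupted. By (4),
$$\sum_{Q\in\mathcal W}\kappa_{j(Q)}\le J_n(\hat g_n)+\Xi_n\le2M.\tag{6}$$

It remains to rule out a few large cubes. Let $j'_n\le j_n$ be the largest $j$ with $v_j\ge r_n$. By (6), at most $2M$ cubes of $\mathcal W$ have level at most $j'_n$. Let $E_j$ be the union of the cubes of $\mathcal W$ of level at most $j$. For $j\le j'_n$ we have $|E_j|\le2M\ell_{j_1}^m<1$.

Suppose that $E_j\neq\emptyset$ and $j+q\le j'_n$. By Lemma 5.1, $E_{j+q}$ contains a neighbourhood of the closed set $E_j$ in $[0,1]^m$. Since $[0,1]^m$ is connected, $E_{j+q}$ is strictly larger than $E_j$. So $\mathcal W$ contains a cube with level in $(j,j+q]$.

Iterating, a cube of $\mathcal W$ of level at most $j'_n-2Mq$ would produce $2M+1$ cubes of level at most $j'_n$. This is impossible, so $j(Q)>j'_n-2Mq$ for every $Q\in\mathcal W$. Since $v_{j'_n+1}<r_n$, it follows that
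$$v_{j(Q)}\le2^{2Mq(m+\gamma)}\,r_n\,\kappa_{j(Q)}\qquad(Q\in\mathcal W).$$
With (5) and (6), this gives $\|h\|_1\le C_1^Mr_n$ for a constant $C_1>1$. Take $M=\lfloor\log t/\log C_1\rfloor$. If this is zero, the bound is trivial. □

**Remark 5.4** (optimality). For large $L$, the rate cannot be improved for any $Z$ when the $\varepsilon_i$ in (1) are independent and standard Gaussian. Indeed, the classical construction [7] stays inside our class. Let
$$g_0(x)=\frac13+\frac{|x|^2}{4m},$$
and on each cube of level $j=j_n$, either add the bump $\epsilon w_j\varphi((x-x_Q)/\ell_j)$ or not. For $\gamma\ge2$ and small fixed $\epsilon$, all these functions have Hessian at least $1/(4m)$, so they lie in $\mathcal H(\gamma,L,m)$. Without $Z$, one bump costs a Kullback–Leibler divergence $O(\epsilon nv_j)=O(\epsilon)$. Assouad's lemma gives an error of order $r_n$ with probability bounded away from zero. Adding an independent field cannot help.

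## 6. THE CASE OF AN UNKNOWN NUMBER OF REGIONS

We now let $\vartheta^*\in\mathcal T(\gamma,L,s)$ have regions $\tau^*_1,\dots,\tau^*_{K^*}$. The case $K^*=1$, with no change, is allowed. In [5], the admissible penalties depend on the strength of the dependence. Here no such information is needed.

**Theorem 6.1.** *There is an estimated partition $(\hat\tau_1,\dots,\hat\tau_{\hat K})$, built from the observations and $d,\gamma,L$ only, with the following property. Under **A1** to **A3**, uniformly over $\mathcal T(\gamma,L,s)$, we have $P(\hat K=K^*)\to1$ and, after renumbering,*
$$\max_k|\hat\tau_k\,\Delta\,\tau_k^*|=O_P(r_n).$$

*Proof.* Equip $\mathcal T=\mathcal T(\gamma,L)$ with the seminorm $\|\vartheta\|_\circ=\|\vartheta-\int\vartheta\|_1$. Every sequence in $\mathcal T$ has a subsequence along which the functions $F$ converge in $C^1$, by Ascoli's theorem. The limit satisfies the constraints of Definition 2.2. By the implicit function theorem, the boundaries then converge as compact $C^1$ hypersurfaces, and the regions are eventually in natural bijection with those of the limit. Along a further subsequence, the values on the regions converge too. Thus $\mathcal T$ is compact. Since jumps are bounded below, $\vartheta$ determines $\Gamma$. Hence convergence in $\mathcal T$ implies $C^1$ convergence of the boundaries.

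Given $\vartheta_0\in\mathcal T$, cover its boundary by the interiors of finitely many small rectangular boxes in $\mathcal X$. Take each box centered on the boundary, with its last axis along the normal there. We choose them so that, when a box is mapped affinely onto $\mathcal X$, the boundary becomes a graph with values in $(1/3,2/3)$. By the first paragraph, there are $\epsilon(\vartheta_0)>0$ and $L'=L'(\vartheta_0)$ such that every $\vartheta\in\mathcal T$ within $3\epsilon(\vartheta_0)$ of $\vartheta_0$ has these properties:

- it has as many regions as $\vartheta_0$, and they coincide with those of $\vartheta_0$ outside the boxes;
- in each box it is a fragment with boundary in $\mathcal H(\gamma,L')$, whose two sides carry the same labels as for $\vartheta_0$.

The Hölder bound comes from the implicit function theorem, since $|\nabla F|\ge1/L$ on $\Gamma$. The normal of a graph is a Lipschitz function of its gradient. So, after enlarging $L'$, these boundaries lie in $\mathcal H(\gamma,L',s)$ whenever $\vartheta\in\mathcal T(\gamma,L,s)$.

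Cover $\mathcal T$ by finitely many balls with centers $\vartheta_l$ and radii $\epsilon_l=\epsilon(\vartheta_l)$, and let $\epsilon=\min_l\epsilon_l$. By compactness, there is a finite grid such that averaging over its cells moves each member of $\mathcal T$ by at most $\epsilon/2$. On a cell $G$, set $\tilde\vartheta=n^{-1}\sum_iY_ik_G(X_i)$, where $k_G=\mathbb 1_G/|G|-\mathbb 1_{\mathcal X}$. These kernels have integral zero. By Lemma 4.1, $\|\tilde\vartheta-\vartheta^*\|_\circ\le\epsilon$ with probability tending to one.

Select $l$ with $\|\tilde\vartheta-\vartheta_l\|_\circ\le2\epsilon_l$. On the preceding event such an $l$ exists, and $\|\vartheta^*-\vartheta_l\|_\circ\le3\epsilon_l$. Keep the labels of $\vartheta_l$ outside its boxes. In each box, compute the estimator of Section 5, with radius $L'(\vartheta_l)$, from the observations falling there. Label each point according to the first box containing it.

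Conditionally on which observations fall in a given box, they satisfy **A2** and **A3** in its coordinates, with a fixed linear image of $\mu$. Their number is of order $n$ with probability tending to one. Apply Theorem 5.3 to the finitely many boxes attached to those $\vartheta_l$ which lie within $3\epsilon_l$ of $\vartheta^*$. This gives the result. □

## 7. TWO NEGATIVE RESULTS

In this section, $\vartheta^*=\mathbb 1\{y\le g^*(x)\}$ and $Y_i=\vartheta^*(X_i)+Z(\lambda_nX_i)$. The sequences $\lambda_n\to\infty$ and $\rho_n\to0$ are arbitrary. Estimators may be randomized and may use the law of $Z$. Mixing is understood in the sense of ergodic theory. The fields constructed are measurable, strictly stationary and square integrable, so they satisfy **A3**.

### 7.1. The threshold is sharp in the plane

**Theorem 7.1.** *Let $\gamma>1$, $0<s\le1$ and $s(\gamma-1)<1$, and let $L$ be large enough in terms of $d,\gamma,s$. There is a centered, strictly stationary, mixing field $Z$ of variance at most one such that*
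$$\limsup_{n\to\infty}\ \inf_{\hat g}\ \sup_{g^*\in\mathcal H(\gamma,L,s)}P\big(\|\hat g-g^*\|_1>\rho_n\big)=1.$$

For $d=2$, this covers every pair $(\gamma,s)$ which fails **A1**. The proof rests on a statement at fixed scale, proved in Section 8.2: a noise of arbitrarily small variance can prevent identification.

**Proposition 7.2.** *Under the conditions of Theorem 7.1, let $\eta>0$. There are $\epsilon>0$, a random $g^*\in\mathcal H(\gamma,L,s)$, and an independent, centered, strictly stationary field $Z^\eta$ of variance at most $\eta$, with the following property. For every $n$, every estimator based on $(X_i,\vartheta^*(X_i)+Z^\eta(X_i))_{i\le n}$ satisfies $P(\|\hat g-g^*\|_1\le\epsilon)\le\eta$.*

*Proof of Theorem 7.1.* We first give $Z^\eta$ a finite range of dependence, by the classical dead leaves construction. Attach an independent copy of $Z^\eta$ to each point $(z,t)$ of a homogeneous Poisson process on $\mathbb R^d\times(0,\infty)$. At each site, use the copy with smallest $t$ among those for which $z+[0,T]^d$ contains the site. The new field is stationary, has finite range, and has the same marginal law. With probability $((T-1)/(T+1))^d$, one copy is used on all of $\mathcal X$. For large $T$, the new field thus satisfies the proposition with probability bound $2\eta$.

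Let $Z_k$, $k\geq1$, be independent such fields for $\eta=4^{-k}$, with constants $\epsilon_k$. Choose $n_k\uparrow\infty$ with $\rho_{n_k}\le\epsilon_k$, and set
$$Z(z)=\sum_{k\ge1}Z_k(z/\lambda_{n_k}).\tag{7}$$
This field is a factor of a product of mixing fields, hence mixing. For $n=n_k$, the noise is $Z_k(X_i)$ plus an independent field, which a randomized estimator could add by itself. So the minimax probability is at least $1-2\cdot4^{-k}$. □

### 7.2. Least squares does not suffice

**Proposition 7.3.** *Let $g^*$ be the paraboloid $g_0$ of Remark 5.4, and let $L$ be large. Let $\tilde g_n$ be a least squares estimator over $\mathcal H(\gamma,L)$, the two levels being known. There is a centered stationary field, with covariance tending to zero at infinity, such that $\limsup_nP(\|\tilde g_n-g^*\|_1>\rho_n)=1$.*

The proof is in Section 8.3.

## 8. APPENDIX

### 8.1. Proof of Lemma 4.2

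(a) Fix a unit vector $e$ and a line parallel to $e$. Let $\Sigma\le\sqrt m$ be the integral of $(1+|\partial_ef|)^{-1}$ over the part of this line in $[0,1]^m$. For $R>0$, the set where $|\partial_ef|\le R$ has length at most $(1+R)\Sigma$. The rest consists of at most $C$ intervals on which $\partial_ef$ is monotone and $|\partial_ef|\ge R$. By van der Corput's lemma ([12], Chap. VIII), each contributes at most $C/R$ to the line integral of $\varphi e^{\mathrm if}$. With $R=\Sigma^{-1/2}$, this line integral is at most $C\Sigma^{1/2}$ in modulus.

The Cauchy–Schwarz inequality over the lines gives
$$|I|^2\le C\int_{[0,1]^m}(1+|e\cdot\nabla f|)^{-1}\le C\int_{[0,1]^m}(1+|e\cdot\nabla f|)^{-\nu}.$$
Now average over $e$. We have $1+|e\cdot V|\ge(1+|V|)\,|e\cdot V|/|V|$ for $V\ne0$, and $|e_1|^{-\nu}$ is integrable on the sphere for $\nu<1$. This proves (a).

(b) Let $\chi$ be smooth, supported in the unit ball, with integral one. Set $A_v(u)=\chi(\Lambda(u-v))\varphi(u)$ and $I_v=\Lambda^m\int A_ve^{\mathrm if}$. Then $I=\int I_v\,dv$, where $v$ ranges over a bounded set, so $|I|^2\le C\int|I_v|^2dv$. With $u_\pm=u\pm t/(2\Lambda)$,
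$$|I_v|^2=\Lambda^m\iint A_v(u_+)A_v(u_-)\,e^{\mathrm i(f(u_+)-f(u_-))}\,dt\,du.$$
The integrand vanishes unless $u\in[0,1]^m$, $|u-v|\le1/\Lambda$ and $|t|\le2$. Terms of even order cancel in the phase. By hypothesis, the phase is therefore $t\cdot\nabla f(u)/\Lambda$ plus a polynomial in $t$ with bounded coefficients. Put that polynomial into the amplitude and integrate by parts repeatedly in $t$:
$$|I_v|^2\le C_\nu\Lambda^m\int_{[0,1]^m}\mathbb 1\{|u-v|\le1/\Lambda\}\,\big(1+|\nabla f(u)|/\Lambda\big)^{-\nu}du.$$
Integration in $v$ proves (b). □

### 8.2. Proof of Proposition 7.2

It suffices to treat $d=2$. For larger $d$, let the boundary and the noise ignore $x_2,\dots,x_m$.

The boundary will be a random smooth staircase. Near a Cantor set of its flat points, a Gaussian noise hides it. Over each gap of that set, a Poisson noise surrounds it with decoys. We use two classical bounds on the total variation distance.

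**(G)** Let $O$ be the centered Gaussian field on $\mathbb R^2$ with covariance $e^{-|x|-|y|}$. By the Cameron–Martin formula, the distance between the laws of $O+V$ and $O$ is at most $\big(\iint V^2+V_x^2+V_y^2+V_{xy}^2\big)^{1/2}$.

**(P)** Let $\Pi$ be a Poisson process, and let $\xi$ be an independent point with density $f\le f_{\max}$ with respect to its intensity. By Mecke's formula, the law of $\Pi+\delta_\xi$ has density $\sum_{z\in\Pi}f(z)$ with respect to that of $\Pi$. This sum has mean one and variance at most $f_{\max}$. The distance is thus at most $f_{\max}^{1/2}$.

Set $B=2^{10}$, and fix $R\ge32B$ with $R^{1-s(\gamma-1)}\ge2B$. In this proof we redefine
$$\ell_j=R^{-j-1},\qquad w_j=\ell_j^\gamma,\qquad v_j=\ell_jw_j.$$
Two integers $N,J\ge1$ will be chosen at the end. Constants depend on $\gamma$ and $s$ only.

*Step 1: the random boundary.* For $t\in[0,1]$, let $\alpha(t)=t^{1/s}/(t^{1/s}+(1-t)^{1/s})$. For $c\in[1/3,2/3]$, let $\beta_c(t)$ equal $2\alpha(t/c)$ on $[0,c]$, $2\alpha((1-t)/(1-c))$ on $[c,1]$, and $0$ elsewhere. Then $\int\beta_c=1$. Since $1/s>\gamma-1$, the $\beta_c$ are bounded in the Hölder space of order $\gamma-1$ on $\mathbb R$. Since $|\alpha(t)-\alpha(t')|\ge|t-t'|^{1/s}/C$, we have
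$$|\{t\in[0,1]:|\beta_c(t)-a|\le\delta\}|\le C\delta^s\qquad(a\in\mathbb R,\ \delta>0).\tag{8}$$

A *step* with displacement $(\ell,w)$ and mark $c$ is an arc of graph of width $\ell$, whose slope at relative position $t$ is $(w/\ell)\beta_c(t)$. For a step of level $j$, the displacement is uniform on $[\ell_j,2\ell_j]\times[w_j,2w_j]$, and the mark is uniform on a fixed set of $N$ values. All these parameters are independent.

A *block* of level $j$ is the concatenation of $B+1$ steps of level $j$, alternating with $B$ blocks of level $j+1$, its *children*. Each step has an *address* in this tree. Its position is the sum of the displacements of the steps on its left. A block of level $j$ has width at most $8B\ell_j\le\ell_{j-1}/4$ and height at most $8Bw_j$.

The graph of $g=g^*$ starts at $(0,1/4)$ with a block of level $0$. It continues with a fixed step of displacement $(1,1/4)$, cut at $x=1$. The derivative $g'$ is a sum of bumps with disjoint supports and bounded Hölder norms, so $g$ has bounded Hölder norm. The steps cover $[0,1]$ up to a null set. By (8),
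$$|\{|g'-a|\le\delta\}|\le C\delta^s+C\sum_{j\ge0}B^j\ell_j\big(\delta/\ell_j^{\gamma-1}\big)^s\le C\delta^s.$$
Thus $g\in\mathcal H(\gamma,L,s)$ for large $L$, whatever $N$ and $J$.

*Step 2: a Cantor set.* Let $U=(U_j)_{j\ge0}$ be independent grids of $\mathbb R$, where $U_j$ has mesh $B\ell_j/2$ and a uniform shift. They are independent of $g$. Set
$$H_j=\{x:\operatorname{dist}(x,U_i)\le8\ell_i\text{ for all }i<j\},\qquad\text{so that }P(x\in H_j)=32^{-j}.$$

In a block of level $j$, the left ends of consecutive children are between $\ell_j$ and $3\ell_j$ apart. So there is a smallest $\iota\le B-1$ such that child number $\iota$ starts within $3\ell_j$ of $U_j$. *Select* children $\iota$ and $\iota+1$. Starting from the block of level $0$ and iterating, we obtain blocks $A_u$ of level $|u|$, indexed by binary words $u$. Whether a given block is $A_u$ depends only on $U$ and on the displacements of the steps on its left.

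We identify blocks with their projections on the $x$-axis. Let $\mathcal K_j=\bigcup_{|u|=j}A_u$ and $\mathcal K=\bigcap_j\mathcal K_j$. By induction, the $\ell_j$-neighbourhood of $\mathcal K_j$ lies in $H_j$. Let $\bar A_u$ be the convex hull of $\mathcal K\cap A_u$, and let $I_u$ be the open gap between $\bar A_{u0}$ and $\bar A_{u1}$. Let $S_u$ be the step between $A_{u0}$ and $A_{u1}$.

*Step 3: decomposition of the signal.* Let $\Phi$ be smooth and nonincreasing, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Set $\Phi_j(t)=\Phi(t/w_j)$ and $\Delta_j=\Phi_{j+1}-\Phi_j$. Then $\Delta_j\le0$, its support lies in $[0,w_j]$, and $\Phi_J+\sum_{j\ge J}\Delta_j=\mathbb 1\{t\le0\}$.

Let $\chi_j=(1-\operatorname{dist}(\cdot,\mathcal K_j)/\ell_j)_+$. Let $\bar g$ be obtained from $g$ by linear interpolation across each $\bar A_u$ with $|u|=J$. Define
$$\begin{aligned}V_j&=\chi_j(x)\Delta_j(y-g(x))+\mathbb 1\{j=J\}\big[\Phi_J(y-g(x))-\Phi_J(y-\bar g(x))\big],\\W&=\sum_{j\ge J}(1-\chi_j(x))\Delta_j(y-g(x)),\qquad\Psi_u=W\,\mathbb 1\{x\in I_u\},\\\vartheta_\circ&=\Phi_J(y-\bar g(x))+W\,\mathbb 1\Big\{x\notin\bigcup_{|u|=J}\bar A_u\Big\}.\end{aligned}$$
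Since $W$ vanishes above $\mathcal K$,
$$\vartheta^*=\vartheta_\circ+\sum_{j\ge J}V_j+\sum_{|u|\ge J}\Psi_u.\tag{9}$$

A *stretch* of level $j$ and type $(\iota,\iota')\in\{1,\dots,B-1\}^2$ is the concatenation of three pieces:

- a block of level $j+1$, taken from the start of its child $\iota+1$ onwards;
- a step of level $j$;
- a block of level $j+1$, taken up to the end of its child $\iota'$.

Let $\nu_j$ be the sum, over the types, of the product laws of the parameters of a stretch. Its mass is at most $B^2$.

Let $|u|=j\geq J$. The part of the graph between $S_{u0}$ and $S_{u1}$ is a stretch $\varpi_u$ of level $j$. It starts at a point $z_u\in H_j\times\mathbb R$ and contains the part of the graph above $I_u$. On $I_u$ we have $\chi_i=1$ for $i\le j$. For $i>j$, the function $\chi_i$ is determined there by the right end of $A_{u01\dots1}$ and the left end of $A_{u10\dots0}$, both words having length $i$. These ends are found from the stretch, by running the selection rule in its first and last blocks of level $j+2$.

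The same recipe applies to any stretch $\varpi$ of level $j$, started at any $z\in\mathbb R^2$. It yields a function $\Psi(z,\varpi,U)$ on $\mathbb R^2$, with $\Psi_u=\Psi(z_u,\varpi_u,U)$. This function is bounded by one and supported in a rectangle with sides $C\ell_j$ and $Cw_j$ centered at $z$. Translating $z$ and the grids together translates it.

*Step 4: the noise.* Let the $O_j$ be copies of $O$. Given $U$, let $\Pi_j$ and $\Pi'_j$ be Poisson processes with intensity
$$16^j\,v_j^{-1}\,\mathbb 1\{z\in H_j\times\mathbb R\}\,dz\,\nu_j(d\varpi).$$
Given $U$, all these objects and $g$ are independent. Set
$$Z^\eta=\sum_{j\ge J}\Big[4^j\,\mathbb 1\{x\in H_j\}\,O_j\Big(\frac x{\ell_j},\frac y{w_j}\Big)+\sum_{(z,\varpi)\in\Pi_j}\Psi(z,\varpi,U)-\sum_{(z,\varpi)\in\Pi'_j}\Psi(z,\varpi,U)\Big].$$
The terms are centered and orthogonal, and the $j$th has variance at most $C\,16^j32^{-j}$. So $Z^\eta$ is a centered, strictly stationary field, independent of $g$, with variance at most $C2^{-J}$.

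*Step 5: the conditional law of a stretch.* Fix $u$ of length $j\ge J$. Let $z'$ be the initial point of $S_{u0}$ and $z''$ the final point of $S_{u1}$. Let $\mathcal F'_u$ be generated by $U$, the address of $S_{u0}$ and the parameters of the steps on its left. Let $\mathcal F_u$ be generated by $\mathcal F'_u$, the point $z''$, the address of $S_{u1}$ and the parameters of the steps on its right.

The $\sigma$-field $\mathcal F_u$ determines the graph outside the arc from $z'$ to $z''$. It also determines all selections except those made within $A_{u01}$ and $A_{u10}$. Hence it determines $\vartheta_\circ$ and every $\Psi_{u'}$ with $|u'|\le j$ and $u'\ne u$.

Selection only looks to the left. So, given $\mathcal F'_u$, the remaining steps keep their product law. Let $f_0\le1/v_{j+1}$ be the density of a displacement of level $j+1$, and let $e(\varpi)$ be the total displacement of $\varpi$. Given $\mathcal F'_u$, the density of $(z_u,\varpi_u,z'')$ with respect to $dz\,\nu_j(d\varpi)\,dz''$ is
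$$f_0(z-z')\,f_0\big(z''-z-e(\varpi)\big)\,\mathbb 1\{\text{the type of }\varpi\text{ is the one the rule prescribes}\}.$$
Let $f_1(\iota',z'')$ be the resulting marginal density of the second component of the type and of $z''$. Given these two variables and $\mathcal F'_u$, the steps on the right of $S_{u1}$ are independent of $(z_u,\varpi_u)$. Therefore the density of $(z_u,\varpi_u)$ given $\mathcal F_u$ is at most
$$D_u=v_{j+1}^{-2}\big/f_1(\iota',z'').$$
Now $\iota'$ takes fewer than $B$ values, and $z''-z'$ lies in a fixed rectangle of area $Cv_j$. Hence
$$E\,D_u\le C/v_j.\tag{10}$$

Let $o$ be the word made of $J$ zeros. Let $c_o$ and $a_o$ be the mark and the address of $S_o$. For $u\ne o$, both are $\mathcal F_u$-measurable. The address $a_o$ is also $\mathcal F_o$-measurable. The mark $c_o$ is uniform and independent of $\mathcal F_o$, because marks affect neither displacements nor selection. In all cases, adding $c_o$ to the conditioning multiplies the bound $D_u$ by at most $N$.

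*Step 6: erasing the signal.* We remove the terms of the two sums in (9) in turn, keeping the noise. Each time we bound the change in total variation of the joint law of $c_o$, $a_o$ and the sample.

First remove all terms with $j>J'$ or $|u|>J'$. They vanish unless $\chi_{J'}(x)>0$. The cost is at most $Cn2^{J'}\ell_{J'}$, which tends to $0$ as $J'\to\infty$.

Next remove $V_j$ for $J\le j\le J'$, conditioning on everything except $O_j$. The support of $V_j$ lies above $H_j$. The support of $\chi_j$ meets only steps of level at least $j-1$, so $|g'|\le Cw_j/\ell_j$ there. The same holds for $\bar g'$ when $j=J$. In the variables $(x/\ell_j,y/w_j)$, the function $V_j$ and the derivatives appearing in (G) are thus bounded, on a support of area at most $C2^j$. By (G), the cost is at most $C2^{j/2}4^{-j}$.

Finally remove the $\Psi_u$ one at a time, longest words first. Condition on $\mathcal F_u$, on $c_o$, and on all the noise except $\Pi_j$, where $j=|u|$. The rest of the signal is then fixed by Step 5. Keeping $\Psi_u$ amounts to adding the point $(z_u,\varpi_u)$ to $\Pi_j$. By (P) and (10), the cost is at most
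$$E\big(ND_uv_j16^{-j}\big)^{1/2}\le C\sqrt N\,4^{-j}.$$
There are $2^j$ words of length $j$. Letting $J'\to\infty$, the total cost is at most $C\sqrt N\,2^{-J}$, for every $n$.

The remaining signal is $\vartheta_\circ$. The corresponding sample and $a_o$ are jointly independent of $c_o$. So any guess of $c_o$ from $a_o$ and the original sample succeeds with probability at most
$$1/N+C\sqrt N\,2^{-J}.$$
Choose $N$, and then $J$, so that this bound and the variance of $Z^\eta$ are at most $\eta$.

*Step 7: conclusion.* The map from the compact product space of all step parameters to $g\in L^1$ is continuous. It is also injective. Indeed, the steps are the components of $\{g'>0\}$, their widths give their levels, their order gives their addresses, and the maxima of $g'$ give their marks. The inverse map is therefore uniformly continuous.

So there is $\epsilon>0$ such that two of our boundaries within $2\epsilon$ of each other have the same marks on all steps of level $J$. Given $\hat g$, take a nearest boundary and read its mark at address $a_o$. This guess is correct whenever $\|\hat g-g\|_1\le\epsilon$. That event thus has probability at most $\eta$. □

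### 8.3. Proof of Proposition 7.3

We use (7) again, with new independent fields $Z_k$. The field $Z_k$ is constant on the cells of a uniformly shifted grid of mesh $\epsilon_k$. Its values are independent, equal to $1$ or $-1$ with probability $p_k$ each, and to $0$ otherwise. We choose $p_k$, $\epsilon_k$, $\eta_k$ and $n_k$ inductively, in this order.

Let $p_k=4^{-k}\min(1,\eta_1,\dots,\eta_{k-1})$. Take $\epsilon_k$ so small that, with probability at least $1-1/k$, $Z_k=1$ on some ball of radius $\epsilon_k$ centered on the graph of $g^*$ above $[1/4,3/4]^m$. On this event, a small bump inside that ball gives $g_1\in\mathcal H(\gamma,L)$ with $g_1\ge g^*$ and $\|g_1-g^*\|_1=\eta_k$, where $\eta_k>0$ is deterministic.

Write $\vartheta_g=\mathbb 1\{y\le g(x)\}$. The least squares contrast, centered at $g^*$, is
$$\mathcal C_n(g)=\frac1n\sum_{i=1}^n(1-2Y_i)(\vartheta_g-\vartheta^*)(X_i).$$
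For $n=n_k$, compare it with
$$\mathcal C(g)=\int_{\mathcal X}(1-2\vartheta^*-2Z_k)(\vartheta_g-\vartheta^*).$$
We have $\mathcal C(g_1)=-\eta_k$, and $\mathcal C(g)\ge-3\|g-g^*\|_1$ for every $g$.

First ignore the components of (7) with index larger than $k$. Those with index smaller than $k$ have compactly supported covariances. So $\mathcal C_{n_k}(g)-\mathcal C(g)\to0$ in probability as $n_k\to\infty$, for each $g$. The convergence is uniform, because the responses are bounded and $\mathcal H(\gamma,L)$ is totally bounded in the supremum norm. Choose $n_k>n_{k-1}$ so that this uniform error is at most $\eta_k/8$ with probability at least $1-1/k$, and so that $\rho_{n_k}<\eta_k/6$.

The components with larger index change $\mathcal C_{n_k}$ uniformly by a variable of mean at most $4\sum_{l>k}p_l\le2\cdot4^{-k}\eta_k$. Hence $\sup_g|\mathcal C_{n_k}-\mathcal C|\le\eta_k/4$ with probability tending to one. When this holds and $g_1$ exists, we get $\mathcal C(\tilde g_{n_k})\le-\eta_k/2$, and therefore $\|\tilde g_{n_k}-g^*\|_1\ge\eta_k/6>\rho_{n_k}$. □
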